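# Is Pre-Smoothing Easier for Rough Sample Paths?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noisy functional data are often analysed by reconstructing each curve from its own measurements and treating the reconstructions as the sample. This is thought to require smooth paths. We determine how well *any* curve-by-curve rule can recover the covariance from $n$ curves with $r$ measurements each, and find that roughness is an advantage. For twice differentiable covariances, the optimal Hilbert–Schmidt error is of order $n^{-1/2}+r^{-4/5}$. The same rate holds if the covariance is smooth only on either side of the diagonal. For Gaussian processes and diffusions whose volatility is bounded away from zero, the optimal order improves to $n^{-1/2}+r^{-1}$, which no finite degree of smoothness can deliver. The rules attaining these rates smooth each curve and then put its roughness back. Linear smoothers cannot attain them on rough paths. We also give the corresponding rates in uniform norm.

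## 1 Introduction

A covariance can be estimated from noisily sampled curves in two ways. One can smooth each curve and take the sample covariance of the resulting proxies (Ramsay and Silverman [13]), or pool the products of observations and smooth these (Yao, Müller and Wang [16]). The first route returns curves, to which any complete-data method applies, and its covariance estimate is automatically positive semidefinite.

Mohammadi and Panaretos [11] extended the second route to rough processes. They observed that the covariance of a diffusion is typically smooth on the closed triangle below the diagonal, and their reflected triangle estimator smooths only there. They judged the damage done by roughness to the first route hard to repair.

We ask how large that damage is. *How well can the best curve-by-curve reconstruction perform on their class of processes, and how does this compare with smooth paths?*

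Their assessment proves correct for linear smoothers, and at the two ends of the diagonal. Otherwise the damage can be repaired completely, and paths that are rough everywhere are strictly easier than smooth ones. Root-$n$ estimation in Hilbert–Schmidt norm takes $r\gtrsim n^{5/8}$ for twice differentiable covariances, but only $r\gtrsim n^{1/2}$ for processes of Brownian type. The reason is that smoothing a rough path removes variance, and the residual measurement error can take its place. A smooth path leaves no such room.

To our knowledge, neither lower bounds over all curve-by-curve rules nor this advantage of roughness have been established before.

## 2 Problem and Background

Let $X_1,\dots,X_n$ be independent copies of a continuous process $X$ on $[0,1]$ with mean $\mu$ and covariance $C$. We observe
$$Y_{ik}=X_i(T_{ik})+U_{ik},\qquad i\le n,\quad k\le r .$$
The designs $T_i=(T_{i1}\le\dots\le T_{ir})$ are i.i.d. and possibly deterministic. The errors are i.i.d. $N(0,\sigma^2)$ with $\sigma>0$ fixed. Curves, designs and errors are independent.

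A *rule* is any measurable, possibly randomised, map from the data $(T_{ik},Y_{ik})_{k\le r}$ of one curve to a càdlàg function $\widetilde X_i$. It may depend on $n$, $r$ and the constants of the model. It is applied independently to each curve, and yields
$$\widehat C=\frac1{n(n-1)}\sum_{i<i'}(\widetilde X_i-\widetilde X_{i'})\otimes(\widetilde X_i-\widetilde X_{i'}),\tag{2.1}$$
the usual sample covariance of the proxies. Kernel, spline and wavelet smoothers are rules, also when tuned separately on each curve. The benchmark for a class $\mathcal P$ of processes is
$$\mathfrak R(\mathcal P,\|\cdot\|)=\inf_{\text{rules}}\ \sup_{X\in\mathcal P}\ \mathbb E\|\widehat C-C\| .$$

Earlier work treats particular rules. For local linear smoothing of smooth paths, Zhang and Chen [17] obtain root-$n$ covariance estimation when $r\gtrsim n^\delta$ with $\delta>5/4$. Hall, Müller and Wang [6] state that eigenvalues and eigenfunctions are recovered to first order once $r/n^{1/4}\to\infty$. Theorem 2 below shows that this threshold cannot hold uniformly for the kernel (2.1). Golovkine, Klutchnikoff and Patilea [5] pre-smooth irregular paths, but replace the proxy covariance on a band around the diagonal.

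The known minimax bounds, such as those of Belhakem et al. [2], Berger and Holzmann [3] and Yan and Yao [15], range over all estimators. They therefore do not detect the cost of working curve by curve.

## 3 Methodology and Theory

### 3.1 Motivation

Suppose that $C$ is of class $\mathcal C^2$ on $\triangle=\{0\le t\le s\le1\}$. Its kink along the diagonal is
$$\kappa(u)=\partial_2C(u,u)-\partial_1C(u,u)\ \ge 0,$$
with derivatives taken within $\triangle$. Thus $\kappa=1$ for standard Brownian motion $W$, and $\kappa=0$ if $C$ is smooth on the square. For $s,t$ within $O(h)$ of $u$, Taylor's formula on $\triangle$ and symmetry give
$$C(s,t)=C(u,u)+\tfrac12(\partial_1C+\partial_2C)(u,u)\,(s+t-2u)-\tfrac12\kappa(u)|s-t|+O(h^2).\tag{3.1}$$

Averaging the observations in a window of width $h$ therefore lowers the variance by a multiple of $\kappa h$. The measurement error raises it by a multiple of $\sigma^2/(rh)$. Missing variance can be restored by adding independent noise, whereas excess variance cannot be removed in this way.

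If $\kappa=0$ there is always an excess, and $h$ must be large to keep it small. If $\kappa$ is bounded away from zero, there is a deficit as soon as $h$ is a large multiple of $r^{-1/2}$. Filling that deficit leaves an error of order $h^2\asymp r^{-1}$. The difficulty is that the deficit must be estimated from one curve, by a statistic that is both nonnegative and nearly unbiased.

Several ingredients are classical. The loss of variance from averaging a random walk goes back to Working [14]. Adjusting predictors to match second moments, within a specified model, is the idea behind constrained Bayes estimation [10] and covariance-matching kriging [1]. Estimating volatility from averages over windows of width $r^{-1/2}$ is the pre-averaging method of Jacod et al. [8].

### 3.2 The Smooth-and-Bridge Estimator

We describe the rule for one curve and drop the index $i$. Fix $M>1$. Call a design *regular* if every interval $I\subset[0,1]$ with $|I|\ge r^{-1/2}$ contains between $r|I|/M$ and $Mr|I|$ design points. If the design is not regular, set $\widetilde X=0$.

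Otherwise, cut $[0,1]$ into blocks $I_1,\dots,I_J$ of length $h=1/J\ge3r^{-1/2}$. Let $m_j$ be the number of design points in $I_j$, let $t_j$ be their mean, and let $\bar Y_j$ be the mean of the corresponding observations. Define weights $w_{jk}$ so that $\sum_kw_{jk}Y_k$ is the mean observation in the last third of $I_j$ minus that in the first third. Put
$$g_j=\frac1{2m_j^2}\sum_{T_k,T_l\in I_j}|T_k-T_l|,\qquad \gamma_j=-\frac12\sum_{k,l}w_{jk}w_{jl}|T_k-T_l|,$$
$$d_j=\gamma_j^{-1/2}\sum_kw_{jk}Y_k,\qquad \nu_j=\gamma_j^{-1}\sum_kw_{jk}^2 .$$

Given nonnegative statistics $q_j$ and $v_j$, the proxy is built in two steps.

1. Join the points $(t_j,\ \bar Y_j+\sqrt{v_j}\,N_j)$ by line segments, and prolong the first and last segments to $0$ and $1$.
2. On each $[t_j,t_{j+1}]$, add $\sqrt{q_j}\,B_j$.

Here $N_j$ is standard normal and $B_j$ is a standard Brownian bridge on $[t_j,t_{j+1}]$. They are independent of each other and of the data. We use two choices of $q_j$ and $v_j$.

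**Rule A.** Take $q_j=d_j^2$ and $v_j=g_jd_j^2$. This needs no knowledge of the process or of $\sigma$.

**Rule B.** This uses a lower bound $\kappa_0>0$ on the squared volatility and an upper bound $\bar\sigma\ge\sigma$. Take $J=\lfloor\sqrt r/A\rfloor$ and $\ell=\lceil A'\log r\rceil$, with large constants $A$ and $A'$. Let $\mathcal W_j$ be a set of $\ell$ consecutive block indices containing $j$. With $p=\lfloor r/2\rfloor$, set
$$\hat\sigma^2=\bar\sigma^2\wedge\frac1{2p}\sum_{k\le p}(Y_{2k}-Y_{2k-1})^2,\qquad S_j=\frac1\ell\sum_{k\in\mathcal W_j}(d_k^2-\hat\sigma^2\nu_k),$$
$$q_j=S_j\vee\frac{\kappa_0}2,\qquad v_j=g_jq_j-\frac{\hat\sigma^2}{m_j}.$$
The subtraction in $v_j$ lets the measurement error supply part of the missing variance.

### 3.3 Asymptotic Theory

Fix $L\ge3$ and $\kappa_0\in(0,1]$. For a random variable, $\|\cdot\|_p$ denotes the $L^p$ norm. We use the following conditions.

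- **C(0)** Each design is regular with probability at least $1-1/(nr)$.
- **C(1)** $\mu$ is $L$-Lipschitz, $\|X(0)\|_{10}\le L$, and $\|X(s)-X(t)\|_{10}\le L|s-t|^{1/2}$.
- **C(2)** $C|_\triangle\in\mathcal C^2(\triangle)$, with all partial derivatives of order at most two bounded by $L$.

Condition C(0) holds for an equispaced grid. By Chernoff's bound it also holds, for suitable $M$, for i.i.d. times with density bounded above and below, provided $\log n=o(\sqrt r)$. Condition C(2) is the one introduced in [11]. We consider four classes.

- $\mathcal T$ consists of all processes satisfying C(1) and C(2).
- $\mathcal S_\alpha$, for an integer $\alpha\ge2$, consists of the Gaussian members of $\mathcal T$ with $C\in\mathcal C^\alpha([0,1]^2)$ and all derivatives of order at most $\alpha$ bounded by $L$.
- $\mathcal G$ consists of the Gaussian members of $\mathcal T$ with $\kappa\ge\kappa_0$.
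- $\mathcal D$ consists of the Itô processes $dX=b\,dt+\tau\,dW$ in $\mathcal T$ with progressively measurable coefficients, $\|b(t)\|_2\le L$ and $\kappa_0\le\tau^2\le L$.

Besides the Hilbert–Schmidt norm we use $\|\cdot\|_\infty$, the supremum over the unit square with the corners $[0,\eta)^2$ and $(1-\eta,1]^2$ removed. Here $\eta\in(0,1/3]$ is fixed and arbitrarily small; Theorem 3 treats the corners.

All results assume C(0), $n\ge2$ and $r\ge r_0$. The implied constants and $r_0$ depend only on $L,M,\sigma,\bar\sigma,\kappa_0,\alpha,\eta$.

**Theorem 1 (Upper bounds).**

*(a) Rule A, with $h\asymp r^{-2/5}$ and $h\asymp r^{-1/3}$ respectively, satisfies uniformly over $\mathcal T$*
$$\mathbb E\|\widehat C-C\|_{HS}\lesssim n^{-1/2}+r^{-4/5},\qquad \mathbb E\|\widehat C-C\|_\infty\lesssim n^{-1/2}+r^{-2/3}.$$

*(b) Rule B satisfies uniformly over $\mathcal G\cup\mathcal D$*
$$\mathbb E\|\widehat C-C\|_{HS}\lesssim n^{-1/2}+r^{-1},\qquad \mathbb E\|\widehat C-C\|_\infty\lesssim n^{-1/2}+r^{-1}\log r .$$
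*On $\mathcal G$, a variant that uses the value of $\sigma$ removes the logarithm.*

**Theorem 2 (Lower bounds for all rules).**

*(a) For every integer $\alpha\ge2$,*
$$\mathfrak R(\mathcal S_\alpha,\|\cdot\|_{HS})\gtrsim n^{-1/2}+r^{-2\alpha/(2\alpha+1)},\qquad \mathfrak R(\mathcal S_\alpha,\|\cdot\|_\infty)\gtrsim n^{-1/2}+r^{-\alpha/(\alpha+1)} .$$

*(b) In both norms, $\mathfrak R(\mathcal G,\|\cdot\|)\gtrsim n^{-1/2}+r^{-1}$.*

**Corollary 1 (Exact rates).** *We have $\mathfrak R\asymp n^{-1/2}+\rho$, with $\rho$ as follows.*

| Class | Norm | $\rho$ | Root-$n$ rate if and only if |
|---|---|---|---|
| $\mathcal S_2$ or $\mathcal T$ | Hilbert–Schmidt | $r^{-4/5}$ | $r\gtrsim n^{5/8}$ |
| $\mathcal S_2$ or $\mathcal T$ | uniform | $r^{-2/3}$ | $r\gtrsim n^{3/4}$ |
| $\mathcal G$ or $\mathcal G\cup\mathcal D$ | Hilbert–Schmidt | $r^{-1}$ | $r\gtrsim n^{1/2}$ |
| $\mathcal G$ | uniform | $r^{-1}$ | $r\gtrsim n^{1/2}$ |

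By Theorem 2(a), the class $\mathcal G$ is strictly easier than every $\mathcal S_\alpha$. This is not because it is smaller: up to the value of $L$, it contains $X+W$ for every $X\in\mathcal S_2$ independent of $W$.

The corollary also quantifies the value of pooling. The reflected triangle estimator reaches the rate $(\log n/n)^{1/2}$ with $r\asymp(n/\log n)^{1/4}$ [11, Corollary 1], far below every threshold in the table. Procedures tuned on the pooled sample lie outside our definition of a rule. However, Theorem 2 remains valid if the rule is told $\sigma$, $\mu$ and $\kappa$, since these are fixed within each family used in its proof.

The last result shows where roughness does cause harm.

**Theorem 3 (Linear rules and corners).** *Let the class be $\mathcal G$ or $\mathcal T$.*

*(a) For a deterministic design, the minimax Hilbert–Schmidt risk among non-randomised rules linear in $Y$ is of order $n^{-1/2}+r^{-3/4}$.*

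*(b) For the supremum over the whole square, the minimax risk among all rules is of order $n^{-1/2}+r^{-1/2}$.*

## 4 Examples

Two exact calculations illustrate the mechanism. Both use a grid of spacing $1/r$ with $m$ points per block, so that $g_j=(m^2-1)/(6mr)$.

**Example 1.** Let $X=\sqrt\kappa\,W$, with $\kappa$ and $\sigma$ known. Then
$$\operatorname{Cov}(\bar Y_j,\bar Y_k)=\kappa\,(t_j\wedge t_k)-(\kappa g_j-\sigma^2/m)\,1\{j=k\}.$$
If $m^2\ge1+6\sigma^2r/\kappa$, we may take $q_j=\kappa$ and $v_j=\kappa g_j-\sigma^2/m$. The proxy then has exactly the law of $X$ on $[t_1,t_J]$. For $\kappa=1$, $r=50$, $m=5$ and $\sigma^2=0.08$ we get $v_j=0$, so the noisy block means are already distributed as noise-free values of $X$.

**Example 2.** Let $X$ be a random straight line. Then $\operatorname{Cov}(\bar Y_j,\bar Y_k)=C(t_j,t_k)+(\sigma^2/m)1\{j=k\}$. Averaging has removed no variance, and an exact match would require $v_j=-\sigma^2/m<0$.

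## 5 Appendix

### 5.1 Proofs of the Upper Bounds

Write $\mathbb E_T$, $\mathbb P_T$ and $\operatorname{Cov}_T$ for operations conditional on a regular design. The function $\phi_j(u)=\sum_kw_{jk}1\{u\le T_k\}$ takes values in $[0,1]$, vanishes outside $I_j$, and equals one on its middle third. Also $\gamma_j=\operatorname{Var}_T\sum_kw_{jk}W(T_k)=\int\phi_j^2$. Each third of a block holds at least a fixed fraction of its points. Hence
$$m_j\asymp rh,\qquad t_{j+1}-t_j\asymp g_j\asymp\gamma_j\asymp h,\qquad \nu_j\lesssim (rh^2)^{-1},\tag{5.1}$$
with constants depending only on $M$.

For $j\ne k$, the rectangle $I_j\times I_k$ lies in $\triangle$ or its reflection, so $C$ is affine there up to $O(h^2)$. For $j=k$ we use (3.1). This gives
$$\operatorname{Cov}_T(\bar Y_j,\bar Y_k)=C(t_j,t_k)+1\{j=k\}\big(\sigma^2/m_j-g_j\kappa(t_j)\big)+O(h^2),\tag{5.2}$$
$$\operatorname{Cov}_T(d_j,d_k)=1\{j=k\}\big(\kappa(t_j)+\sigma^2\nu_j\big)+O(h).\tag{5.3}$$
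By C(1), $\mathbb E_Td_j=O(\sqrt h)$ and $\mathbb E_T|d_j|^{10}\lesssim1$.

**Lemma 1.** *Let $X\in\mathcal T$ and $h<\eta/2$. Suppose that for every $j$ and every regular design, $\mathbb E_Tq_j^5\lesssim1$, $\mathbb E_Tv_j^5\lesssim h^5$, and*
$$h\,|\mathbb E_Tq_j-\kappa(t_j)|+|\mathbb E_Tv_j-g_j\kappa(t_j)+\sigma^2/m_j|\lesssim\delta.\tag{5.4}$$
*Then*
$$\mathbb E\|\widehat C-C\|_{HS}\lesssim n^{-1/2}+h^2+\delta\sqrt h,\qquad \mathbb E\|\widehat C-C\|_\infty\lesssim n^{-1/2}+h^2+\delta .$$
*The expected supremum over the whole square is $O(n^{-1/2}+h)$.*

*Proof.* The moment assumptions make the left side of (5.4) $O(h)$, so we may assume $\delta\lesssim h$. Let $\widetilde C=\mathbb E\widehat C$ be the covariance of $\widetilde X$.

*Bias.* Write the polygon of Step 1 as $\sum_j(\bar Y_j+\sqrt{v_j}N_j)\Lambda_j$. By (5.1) the $\Lambda_j$ are uniformly bounded. Each is supported in an interval of length $3h$, and at most two are nonzero at any point. Put $\Pi f=\sum_{j,k}f(t_j,t_k)\Lambda_j\otimes\Lambda_k$, and let $b_j$ be the covariance of $B_j$, extended by zero. By (5.2) and (5.4),
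$$\operatorname{Cov}_T(\widetilde X(s),\widetilde X(t))=\Pi C(s,t)+\sum_j\kappa(t_j)b_j(s,t)+O\big(h^2+\delta\,1\{|s-t|\le3h\}\big).$$

The knots $t_2,\dots,t_{J-1}$ cut $[0,1]$ into pieces. We compare the first two terms on the right with $C$, using that $\Pi$ reproduces affine functions.

- On a product of two different pieces, $C$ is affine up to $O(h^2)$ and all $b_j$ vanish. The error is $O(h^2)$.
- On $[t_j,t_{j+1}]^2$, the function $f=-|s-t|/2$ satisfies $f-\Pi f=b_j$. By (3.1), the error is again $O(h^2)$.
- On the square of either end piece, the error is $O(h)$, because $C$ is Lipschitz and $b_j\lesssim h$.

The conditional mean of $\widetilde X$ is $\mu+O(h)$ on regular designs. Irregular designs have probability at most $h^2$. Averaging over the design therefore adds $O(h^2)$, and
$$|\widetilde C-C|(s,t)\lesssim h^2+\delta\,1\{|s-t|\le3h\}+h\,1\big\{(s,t)\in[0,2h]^2\cup[1-2h,1]^2\big\}.$$
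This gives the three bias bounds.

*Fluctuation.* Given a regular design, $\bar Y_j+\sqrt{v_j}N_j-X(t_j)$ has $L^{10}$ norm $O(\sqrt h+(rh)^{-1/2})=O(\sqrt h)$. The bridges vanish at the knots. With C(1) and (5.1), it follows that $\|\widetilde X(t)\|_{10}\lesssim1$ and $\|\widetilde X(s)-\widetilde X(t)\|_{10}\lesssim|s-t|^{1/2}$.

Let $\widetilde X_i^c$ be the centred proxies. By the Marcinkiewicz–Zygmund inequality, the field $F=n^{-1/2}\sum_i(\widetilde X_i^c\otimes\widetilde X_i^c-\widetilde C)$ has bounded fifth moments and satisfies $\mathbb E|F(x)-F(y)|^5\lesssim|x-y|^{5/2}$. Since $5/2>2$, Kolmogorov's criterion gives $\mathbb E\sup|F|\lesssim1$. Likewise $\mathbb E\sup|n^{-1}\sum_i\widetilde X_i^c|^2\lesssim n^{-1}$. Hence $\mathbb E\sup|\widehat C-\widetilde C|\lesssim n^{-1/2}$. ∎

**Proof of Theorem 1.** (a) By (5.1) and (5.3), Rule A satisfies the assumptions of Lemma 1 with $\delta=h^2+(rh)^{-1}$. The stated bandwidths give the result.

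(b) By (5.1), we can choose $A$ so that
$$\bar\sigma^2\nu_j\le\kappa_0/8,\qquad \bar\sigma^2/m_j\le g_j\kappa_0/2 .\tag{5.5}$$
Then $0\le v_j\le g_jq_j$, and the moment assumptions of Lemma 1 hold.

By C(1), the squared increments of $X$ contribute $O(1/r)$ in expectation to the average defining $\hat\sigma^2$. The cross terms and the fluctuation of the noise contribute $O(r^{-1/2})$. Thus $\mathbb E_T|\hat\sigma^2-\sigma^2|\lesssim h$. As $\kappa$ is Lipschitz, (5.3) gives $\mathbb E_TS_j=\kappa(t_j)+O(\ell h)$.

By (5.5), $0\le q_j-S_j\le\kappa_0\,1_E$, where
$$E=\Big\{\ell^{-1}\sum_{k\in\mathcal W_j}d_k^2<5\kappa_0/8\Big\}.$$
We show that $\mathbb P_T(E)\lesssim e^{-c\ell}+h$.

For $X\in\mathcal G$, the vector $(d_k)_{k\in\mathcal W_j}$ is Gaussian. Its covariance matrix is at least $(\kappa_0-O(\ell h))I\succeq\frac34\kappa_0I$. Anderson's inequality gives $\mathbb P_T(E)\le\mathbb P(\chi^2_\ell<5\ell/6)\le e^{-c\ell}$.

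For $X\in\mathcal D$, write $d_k=d_k'+d_k''$, where $d_k''=\gamma_k^{-1/2}\int\phi_kb$ is the drift part. Then $\mathbb E_T(d_k'')^2\lesssim h$. The remainder $d_k'$ is $\gamma_k^{-1/2}\int\phi_k\tau\,dW$ plus independent noise. Condition on the past up to the start of $I_k$, including the earlier errors. The second moment of $d_k'$ is then at least $\kappa_0$, and its fourth moment is bounded by the Burkholder–Davis–Gundy inequality. Using $e^{-x}\le1-x+x^2/2$ for $x\ge0$ and iterating,
$$\mathbb E_T\exp\Big(-\lambda\sum_{k\in\mathcal W_j}(d_k')^2\Big)\le\exp\big(-\ell(\lambda\kappa_0-c_1\lambda^2)\big),\qquad\lambda>0.$$
So the average of the $(d_k')^2$ falls below $3\kappa_0/4$ with probability at most $e^{-c\ell}$. If it does not, the triangle inequality shows that $E$ forces the average of the $(d_k'')^2$ above a positive constant. By Markov's inequality this has probability $O(h)$.

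For large $A'$ we conclude that $\mathbb E_Tq_j=\kappa(t_j)+O(\ell h)$. Since $1/m_j\lesssim h$, condition (5.4) holds with $\delta=\ell h^2$. Lemma 1 gives both bounds. The logarithm is removed in Section 5.3. ∎

### 5.2 Proofs of the Lower Bounds

The obstruction is that each summand of (2.1) is positive semidefinite. The conflict between nonnegativity and unbiasedness is classical for quadratic estimators of variance components [7, 12]. Lemmas 3 and 4 quantify it for arbitrary matrix-valued statistics. Changes of measure are used to constrain the bias of arbitrary estimators in [4].

Fix a smooth function $\psi$ with compact support in $(0,1)$ and $\int\psi^2=1$. Take $K$ disjoint intervals $(x_a,x_a+h)\subset[1/3,2/3]$ with $h\ge r^{-1/2}$, and put
$$e_a(t)=h^{-1/2}\psi\big((t-x_a)/h\big),\qquad \varepsilon^2=\frac{\sigma^2}{Mr\sup\psi^2}.$$
Consider the processes $X_\Theta=X^0+\sum_a\xi_ae_a$, where $\xi\sim N(0,\Theta)$ is independent of a fixed process $X^0$. Suppose that $\varphi_a$ is supported in the $a$-th interval, with $\langle\varphi_a,e_a\rangle=1$ and $\langle\varphi_a,X^0\rangle=0$ almost surely.

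**Lemma 2.** *Consider a rule with finite risk on a family of such processes. There is a statistic $\Gamma(Z_1,Z_2)$, with values in the positive semidefinite $K\times K$ matrices, such that for independent $Z_1,Z_2\sim N(0,\Theta+\varepsilon^2I)$,*
$$\|\mathbb E_\Theta\Gamma-\Theta\|_F\le2\max_a\|\varphi_a\|_{L^2}^2\;\mathbb E\|\widehat C-C\|_{HS},$$
$$\|\mathbb E_\Theta\Gamma-\Theta\|_F\le2K\max_a\|\varphi_a\|_{L^1}^2\;\mathbb E\|\widehat C-C\|_\infty .$$

*Proof.* Condition on all $n$ designs being regular. This event has probability at least $1/2$, so the risk at most doubles, and the curves remain i.i.d.

The matrix $F=(e_a(T_k))_{k,a}$ has orthogonal columns of squared length at most $Mr\sup\psi^2$. Hence $\varepsilon^2FF^\top\preceq\sigma^2I$. Given the design, the observations of curve $i$ have the law of
$$X^0(T)+FZ_i+U',\qquad U'\sim N(0,\sigma^2I-\varepsilon^2FF^\top),$$
with independent summands. So $V_i=(\langle\varphi_a,\widetilde X_i\rangle)_{a\le K}$ can be simulated from $Z_i$ without knowing $\Theta$.

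Put $\Gamma=\frac12\mathbb E[(V_1-V_2)(V_1-V_2)^\top\mid Z_1,Z_2]$. By (2.1), the entries of $\mathbb E_\Theta\Gamma-\Theta$ are $\langle\mathbb E\widehat C-C,\varphi_a\otimes\varphi_b\rangle$. Apply Bessel's or Hölder's inequality, and then Jensen's. ∎

**Lemma 3.** *Let $\mathcal O$ be a nonempty open set of positive definite $3\times3$ matrices. There is $c>0$ such that, for all $\lambda,\varepsilon>0$ and every positive semidefinite statistic $\Gamma$ of two independent $N(0,\Sigma)$ vectors,*
$$\sup_{\Sigma\in\lambda\mathcal O}\|\mathbb E\Gamma-(\Sigma-\varepsilon^2I)\|_F\ge c\,\varepsilon^2 .$$

*Proof.* By scaling, take $\lambda=1$. Assume that the supremum $\beta$ is finite. For $z=(z_1,z_2)$ put $S=z_1z_1^\top+z_2z_2^\top$. Its adjugate
$$Q=(z_1\times z_2)(z_1\times z_2)^\top$$
is a polynomial in the entries of $S$. It is positive semidefinite, is nonzero almost everywhere, and satisfies $\operatorname{tr}(QS)=0$.

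In terms of $P=\Sigma^{-1}$, the density of the data is $p_P(z)=(2\pi)^{-3}\det(P)\,e^{-\operatorname{tr}(PS)/2}$. Take a nonzero smooth function $\chi\ge0$ with compact support in $\{P:P^{-1}\in\mathcal O\}$, and put
$$f(z)=\int\chi(P)\,e^{-\operatorname{tr}(PS)/2}\,dP>0 .$$
Multiplying the exponential by an entry of $S$ amounts to differentiating it in $P$. Two integrations by parts therefore give
$$Q(z)f(z)=\int a(P)\,p_P(z)\,dP,$$
for a bounded symmetric matrix function $a$ supported in $\operatorname{supp}\chi$.

Let $H=\Gamma-S/2+\varepsilon^2I$. Then $\|\mathbb E_PH\|_F\le\beta$ and $\operatorname{tr}(QH)\ge\varepsilon^2\operatorname{tr}Q$. Fubini's theorem applies because $\|\Gamma\|_F\le\operatorname{tr}\Gamma$ has bounded expectation on $\operatorname{supp}\chi$. It gives
$$\beta\int\|a\|_F\,dP\ \ge\ \int\operatorname{tr}\big(a(P)\,\mathbb E_PH\big)\,dP=\int f\operatorname{tr}(QH)\,dz\ \ge\ \varepsilon^2\int f\operatorname{tr}Q\,dz .$$
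The last integral is positive, and neither it nor $a$ depends on $\Gamma$ or $\varepsilon$. ∎

**Lemma 4.** *Let $u$ range over $\{\pm\varepsilon K^{-1/4}\}^K$, and put $\Theta_u=uu^\top$ and $\Theta_u'=2uu^\top+\varepsilon^2K^{-1}I$. For $K$ above an absolute constant, every positive semidefinite statistic $\Gamma$ of two independent $N(0,\Theta+\varepsilon^2I)$ vectors satisfies*
$$\beta:=\max_u\ \max_{\Theta\in\{\Theta_u,\Theta_u'\}}\|\mathbb E_\Theta\Gamma-\Theta\|_F\gtrsim\varepsilon^2\sqrt K .$$

*Proof.* Put $\theta=|u|^2=\varepsilon^2\sqrt K$. Draw $u$ uniformly and let $Z_i=\zeta_iu+\varepsilon G_i$, where $\zeta\in\mathbb R^2$ and $G=(G_1,G_2)\in\mathbb R^{2K}$ are independent standard normal vectors. Then
$$\mathbb E[u^\top\Gamma u]\ge\theta^2-\beta\theta.\tag{5.6}$$

Let $y=\zeta_1Z_1+\zeta_2Z_2$. Given $(\zeta,Z)$, the law of $u$ is proportional to $\exp(\langle u,y\rangle/\varepsilon^2)$. Its coordinates are independent, and $|\tanh x|\le|x|$ shows that their means are at most $|y_a|/\sqrt K$ in absolute value. Also $|y|^2\le2|\zeta|^4\theta+2\varepsilon^2|\zeta|^2|G|^2$. Therefore
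$$\big\|\mathbb E[uu^\top\mid\zeta,Z]\big\|_{op}\le\frac{\varepsilon^2}{\sqrt K}+\frac{|y|^2}K\lesssim\varepsilon^2(1+|\zeta|^4)\Big(1+\frac{|G|^2}K\Big)\lesssim\varepsilon^2\mathcal L,$$
where
$$\mathcal L=\tfrac12e^{|\zeta|^2/4}\,(1+1/K)^{-K}\,e^{|G|^2/(2K+2)} .$$

The factor $\mathcal L$ is the likelihood ratio that changes the coordinate variances of $\zeta$ to $2$ and those of $G$ to $1+1/K$. It thus turns the model $\Theta_u$ into $\Theta_u'$. Since $\Gamma\succeq0$,
$$\mathbb E[u^\top\Gamma u]\le c_1\varepsilon^2\,\mathbb E[\mathcal L\operatorname{tr}\Gamma]\le c_1\varepsilon^2\big(2\theta+\varepsilon^2+\sqrt K\beta\big)\le c_1\theta\,(3\varepsilon^2+\beta).$$
With (5.6), this gives $(1+c_1)\beta\ge\varepsilon^2(\sqrt K-3c_1)$. ∎

**Proof of Theorem 2.** (a) Take $X^0=0$ and $\varphi_a=e_a$. The covariance $\sum\Theta_{ab}\,e_a\otimes e_b$ has derivatives of order at most $\alpha$ bounded by a multiple of $h^{-\alpha-1}\max|\Theta_{ab}|$. When these derivatives are bounded by one, $X_\Theta\in\mathcal S_\alpha$. Condition C(1) holds here because a standard normal variable has $L^{10}$ norm below $2$.

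For the Hilbert–Schmidt norm, use the matrices of Lemma 4 with $h=1/(3K)$. Their entries are at most $3\varepsilon^2K^{-1/2}$, so $K=\lfloor c\,r^{2/(2\alpha+1)}\rfloor$ is admissible for small $c$. Lemmas 2 and 4 bound the risk below by a multiple of $\sqrt K/r\asymp r^{-2\alpha/(2\alpha+1)}$.

For the uniform norm, use Lemma 3 with $\lambda=2\varepsilon^2$ and $\mathcal O=\{\|\Sigma-I\|_{op}<1/2\}$. Then $\Theta=\Sigma-\varepsilon^2I$ lies between $0$ and $2\varepsilon^2I$. So a large multiple of $r^{-1/(\alpha+1)}$ is an admissible $h$. Since $\|\varphi_a\|_{L^1}^2\le h$, the risk is at least a multiple of $\varepsilon^2/h\asymp r^{-\alpha/(\alpha+1)}$.

(b) Take $K=3$, $h=1/9$, $\lambda=\|e_a'\|_{L^2}^{-2}$ and $\varphi_a=-\lambda e_a''$. Then $\langle\varphi_a,e_a\rangle=1$. The variables $\langle\varphi_a,W\rangle=\lambda\int e_a'\,dW$ are independent $N(0,\lambda)$, and their covariances with $W(t)$ are $\lambda e_a(t)$. Hence $X^0=W-\sum_a\langle\varphi_a,W\rangle e_a$ is independent of them and orthogonal to each $\varphi_a$. The covariance of $X_\Theta$ is
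$$s\wedge t+\sum_{a,b}(\Theta-\lambda I)_{ab}\,e_a(s)e_b(t).$$
It has $\kappa\equiv1$, and $X_\Theta\in\mathcal G$ for $\Theta$ in a fixed neighbourhood of $\lambda I$. Apply Lemmas 2 and 3 with $\mathcal O$ a small ball around $I$. For large $r$, both risks are at least a multiple of $\varepsilon^2\asymp r^{-1}$.

It remains to obtain the term $n^{-1/2}$ in both parts. With either choice of $X^0$, fix $K=3$, $h=1/9$ and a positive definite $\Theta$ interior to the admissible set. Compare it with $(1+cn^{-1/2})\Theta$. The Kullback–Leibler divergence is bounded even if all $n$ vectors $\xi$ are revealed, and the covariances are at distance of order $n^{-1/2}$. Le Cam's two-point bound finishes the proof. ∎

**Proof of Theorem 3.** For both upper bounds, take the linear rule $q_j=v_j=0$ with $h\asymp r^{-1/2}$, and apply Lemma 1 with $\delta=h$. The lower bound $n^{-1/2}$ has just been proved.

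(a) Let $\widetilde X=SY$, with $S:\mathbb R^r\to L^2[0,1]$ linear. Let $C_W$ be the Brownian covariance operator and $\Sigma_W=(T_k\wedge T_l)_{k,l}$. Under $X=\sqrt\kappa\,W$, the bias is
$$\kappa\,(S\Sigma_WS^*-C_W)+\sigma^2SS^* .$$
The values $\kappa=1$ and $\kappa=2$ both give members of $\mathcal G$. If both biases have norm at most $\beta$, then $\|S\Sigma_WS^*-C_W\|_{HS}\le2\beta$ and $\sigma^2\|SS^*\|_{HS}\le3\beta$.

Split $W$ into its linear interpolant on $k=\lfloor\sqrt r\rfloor$ equal cells and independent bridges. This writes $\Sigma_W$ as a matrix of rank at most $k$ plus a block-diagonal matrix $R\succeq0$. Each block has trace at most $(Mr/k)/(4k)\lesssim1$. Hence $\|SRS^*\|_{HS}\le\|R\|_{op}\|SS^*\|_{HS}\lesssim\beta$.

So $C_W$ is within $O(\beta)$ of an operator of rank at most $k$. Its eigenvalues are $\pi^{-2}(j-1/2)^{-2}$, and therefore $\beta\gtrsim k^{-3/2}\asymp r^{-3/4}$.

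(b) Let $X=W+\xi$ with $\xi\sim N(0,\theta)$ independent of $W$, so that $C(0,0)=\theta$. For small $\theta$ this process is in $\mathcal G$. Put $h=r^{-1/2}$ and write $1=(1-T_k/h)_++(T_k\wedge h)/h$. On a regular design, the Cauchy–Schwarz inequality gives, for every $x\in\mathbb R^r$,
$$\Big|\sum_kx_k\Big|\le(Mrh)^{1/2}|x|+h^{-1/2}(x^\top\Sigma_Wx)^{1/2}.$$
Hence $\Sigma_W+\sigma^2I\succeq\omega\mathbf 1\mathbf 1^\top$ for a deterministic $\omega\asymp r^{-1/2}$.

As in Lemma 2, the data of curve $i$ can be simulated from $Z_i\sim N(0,\theta+\omega)$. Evaluating the proxies at $0$ produces a scalar statistic $\Gamma(Z_1,Z_2)\ge0$. Its mean $m(\theta)$ satisfies $|m(\theta)-\theta|\le\beta$, where $\beta$ is twice the maximal risk.

The densities of $(Z_1,Z_2)$, indexed by $\theta$, satisfy $p_{\omega/2}^2=\frac43\,p_0\,p_{2\omega}$. By Cauchy–Schwarz, $m(\omega/2)^2\le\frac43\,m(0)\,m(2\omega)$. Thus $(\omega/2-\beta)_+^2\le\frac43\beta(2\omega+\beta)$, which forces $\beta\gtrsim\omega$. ∎

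### 5.3 Removing the Logarithm

The logarithm in Rule B comes from averaging over $\ell$ blocks. For $X\in\mathcal G$ we can instead use one block at a time and carry any shortfall over to the next, as in Lindley's queueing recursion [9].

Keep $J$ and $\ell$ as in Rule B, and condition on a regular design. Relabel the blocks cyclically in the order $1,3,5,\dots,6,4,2$, with indices taken modulo $J$. Consecutive labels then have knots at most $3h$ apart. Let $\nu=\max_j\nu_j$. With fresh standard normal variables $N_j'$, put
$$G_j=d_j+\sigma(\nu-\nu_j)^{1/2}N_j',\qquad H_j=G_j^2-\sigma^2\nu-\frac{\kappa_0}2,\qquad D_j^{(i)}=\max_{0\le k\le i}\Big(-\sum_{0\le l<k}H_{j-l}\Big).$$
Define
$$q_j=\kappa_0/2+\big(H_j-D_{j-1}^{(\ell)}\big)_+,\qquad v_j=g_jq_j-\sigma^2/m_j .$$
Then $\kappa_0/2\le q_j\le\kappa_0/2+G_j^2$. By (5.5), $v_j\ge0$ and the moment assumptions of Lemma 1 hold. Since $D_j^{(\ell+1)}=(D_{j-1}^{(\ell)}-H_j)_+$,
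$$q_j=G_j^2-\sigma^2\nu+D_j^{(\ell+1)}-D_{j-1}^{(\ell)}.\tag{5.7}$$
We show that the expectations of the last two terms cancel up to $O(h)$.

Write $D_j^{(i)}-D_j^{(i-1)}=f_i(G_j,\dots,G_{j-i+1})$. The function $f_i$ is even, does not depend on $j$, and takes values in $[0,\kappa_0]$. It vanishes unless the mean square of its arguments is below $\sigma^2\nu+\kappa_0/2$.

Fix $j$, put $s^2=\kappa(t_j)+\sigma^2\nu$, and let $\mathbb Q_i=N(0,s^2I_i)$. By (5.5), the threshold above is at most $5s^2/9$. A chi-squared tail bound gives $\|f_i\|_{L^2(\mathbb Q_i)}\lesssim e^{-ci}$.

Let $i\le\ell+1$. By (5.3) and the Lipschitz continuity of $\kappa$, each of the vectors $(G_j,\dots,G_{j-i+1})$ and $(G_{j-1},\dots,G_{j-i})$ has a law $N(s\,x,\,s^2(I+\Delta))$ with $|x|^2\lesssim ih$ and $\|\Delta\|_F\lesssim i^{3/2}h$. As $f_i$ is even, we may replace this law by the equal mixture of its versions with means $\pm s\,x$. Gaussian integration shows that the chi-squared divergence of the mixture from $\mathbb Q_i$ is
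$$\frac{e^{x^\top(I-\Delta)^{-1}x}+e^{-x^\top(I+\Delta)^{-1}x}}{2\det(I-\Delta^2)^{1/2}}-1\ \lesssim\ \|\Delta\|_F^2+|x|^4\ \lesssim\ i^3h^2 .$$

By Cauchy–Schwarz, the expectation of $f_i$ at either vector is within $O(i^{3/2}e^{-ci}h)$ of $\int f_i\,d\mathbb Q_i$. Summing over $i$, for large $A'$,
$$\mathbb E_T\big[D_j^{(\ell+1)}-D_{j-1}^{(\ell)}\big]=O(h+e^{-c\ell})=O(h).$$
By (5.3) and (5.7), $\mathbb E_Tq_j=\kappa(t_j)+O(h)$. So (5.4) holds with $\delta=h^2\asymp r^{-1}$, and Lemma 1 completes the proof of Theorem 1. ∎
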